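# TIGHT BOUNDS FOR GREEDY FAULT TOLERANT FACILITY ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric *fault tolerant facility allocation* (FTFA), a site may hold many facilities, and each of $n_c$ cities must be connected to a prescribed number of distinct facilities, at most $R$. Shen and Xu [*SIAM J. Discrete Math.*, 27 (2013), pp. 1584–1609] stated ratios of 1.861, 1.61, and 1.52 for three greedy algorithms. We show that when requirements may differ, none of the three has a constant ratio.

For the second algorithm we find the exact loss. Let $\varphi(R)=\sum_{p=1}^R2^{-\lceil\log_2p\rceil}\approx1+\frac12\log_2R$. For every $R$, the best facility factor in a bifactor guarantee is $\varphi(R)$, and for $R\ge2^{42}$ the approximation ratio is exactly $\varphi(R)$. The lower bound holds on a line with equal opening costs. The classical cheapest-star greedy algorithm has ratio $\varphi(R)+O(1)$. With $R$ unrestricted, both algorithms have ratio $(1+o(1))\ln n_c/\ln\ln n_c$, and cost scaling by a fixed factor followed by greedy augmentation leaves the second at $\Theta(\log n_c/\log\log n_c)$. Finally, the procedure stated to be a 4-approximation for the version with at most $k$ facilities has ratio $\Omega(k)$, already for $R=2$.

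**Key words.** approximation algorithms, facility location, fault tolerance, greedy algorithms, lower bounds

**AMS subject classifications.** 68W25, 68W40, 90B80

## 1. Introduction

An FTFA instance has a set $\mathcal F$ of $n_f$ sites and a set $\mathcal C$ of $n_c$ cities in a metric space. Several of them may share a location. Each facility opened at site $i$ costs $f_i>0$, city $j$ needs $r_j$ distinct facilities, and a connection from $j$ to site $i$ costs the distance $c_{ij}$. The problem is

$$
\begin{array}{ll}
\text{minimize}&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}\\
\text{subject to}&\sum_i x_{ij}\ge r_j,\quad x_{ij}\le y_i,\quad x_{ij},y_i\in\mathbb Z_{\ge0}.
\end{array}
$$

We write $R$ for an upper bound on the requirements and put $\mathcal C^p=\{j:r_j\ge p\}$. The case $R=1$ is *uncapacitated facility location* (UFL).

**Definition 1.1.** An algorithm is a $(\lambda_f,\lambda_c)$-*approximation* on a class of instances if its cost is at most $\lambda_fF+\lambda_cC$ whenever the instance has a feasible solution with facility cost $F$ and connection cost $C$. Its *ratio* is the supremum, over the class, of its cost divided by the optimum.

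Shen and Xu [10] proposed running a greedy UFL algorithm in $R$ phases, where phase $p$ gives one more connection to each city of $\mathcal C^p$. Their stated guarantees equal those of the underlying UFL algorithms. We ask how good this approach can be.

### 1.1. Related work

The greedy UFL algorithms with ratios 1.861 and 1.61 are due to Jain et al. [6]. The approximation threshold of UFL is now known to be $1.463\ldots$ [3, 5]. When all requirements are equal, the greedy guarantees extend to the fault tolerant setting [6, 11], and our examples do not affect those results. For unequal requirements, Jain and Vazirani [7] obtained $O(\log R)$ with a different phased algorithm.

Xu and Shen [12] introduced FTFA. Yan and Chrobak [14] reported that the analysis in that conference paper is flawed, and obtained ratio 1.575 by LP rounding. Rybicki and Byrka [9] improved this to 1.515. Fault tolerant $k$-median also has a constant-factor algorithm [4]. Thus our lower bounds concern the greedy algorithms, and are not hardness results for the problems.

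The closest earlier work is Yan's thesis [13], which we cite from memory. It gives an $O(\log n_c)$ bound for the cheapest-star algorithm, and an $\Omega(\log n_c/\log\log n_c)$ barrier for analyses by local dual fitting. Such a barrier leaves the true ratio undecided. We know of no earlier superconstant lower bound on the ratio of any algorithm studied here.

### 1.2. Our technique

In all these algorithms, a city stops bidding for facilities once its turn is over. We place cities of increasing requirement at increasing distance scales. Each scale bids almost enough to open the same useful facilities, but the large bids are never made together. The geometric choice of distances and populations resembles the lower bound of Fotakis [2] for online facility location.

For the upper bounds, the inequalities of [6, 10] compare an algorithm with a *layered solution*, which pays separately for a UFL solution for each $\mathcal C^p$. We convert any FTFA solution into a layered one, using a single laminar family for all $p$, and count how often its facilities are paid for. Laminar clustering was used for fault tolerance, in a different way, by Byrka, Srinivasan, and Swamy [1]. Our counting recurrence is a truncated form of one studied by McIlroy [8].

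### 1.3. Our results

We call Algorithms 1, 4, and 6 of [10] PHASE, SWITCH, and AUGMENT, and we call the cheapest-star algorithm without phases GREEDY. Define

$$
\varphi(R)=\sum_{p=1}^R2^{-\lceil\log_2p\rceil}=1+\tfrac12+\tfrac14+\tfrac14+\tfrac18+\cdots .
$$

This equals $1+\frac12\log_2R$ at powers of two and is linear between them. We prove the following bounds on the ratios.

| Algorithm | Stated in [10] | Requirements at most $R$ | At most $n_c$ cities |
|---|---|---|---|
| PHASE | 1.861 | at least $\varphi(R)$ | at least $(1-o(1))\frac{\ln n_c}{\ln\ln n_c}$ |
| SWITCH | 1.61 | between $\varphi(R)$ and $\max\{\varphi(R),22\}$ | $(1+o(1))\frac{\ln n_c}{\ln\ln n_c}$ |
| GREEDY | not considered | between $\varphi(R)$ and $\max\{\varphi(R)+11,33\}$ | $(1+o(1))\frac{\ln n_c}{\ln\ln n_c}$ |
| AUGMENT, fixed scaling factor | 1.52 | $\Omega(\frac{\log R}{\log\log R})$ and $O(\log R)$ | $\Theta(\frac{\log n_c}{\log\log n_c})$ |

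The stated guarantees fail at small requirements: 1.861 at $R=4$, 1.61 at $R=3$, and the bifactor guarantees $(1,2)$ and $(1.11,1.78)$ at $R=2$.

Section 2 proves the lower bounds and section 3 the upper bounds. Section 4 treats the version with at most $k$ facilities, and section 5 lists what remains open.

## 2. Lower bounds

### 2.1. The algorithms

PHASE and SWITCH run phases $p=1,\dots,R$. At the start of phase $p$, every city of $\mathcal C^p$ has $p-1$ connections and is *waiting*, and a clock $t$ starts at zero. A city $j$ with *budget* $v$ *offers* $(v-c_{ij})^+=\max\{v-c_{ij},0\}$ to site $i$. A waiting city has budget $t$. There are two events.

- **Connection.** A waiting city is within distance $t$ of an open facility that it does not use. It connects to that facility.
- **Opening.** A site $i$ that has opened no facility in this phase receives offers totaling at least $f_i$. It opens one, and every waiting city within distance $t$ connects to it.

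When $j$ connects, it stops waiting and we set $\alpha_j^p=t$. The clock advances only when no event is possible, and the phase ends when nobody waits. Connection events are Event-1 and Event-3 of [10], and opening events are Event-2.

In **PHASE**, cities that are not waiting have budget zero.

In **SWITCH**, a city of $\mathcal C^p$ that is not waiting has budget equal to the length of its longest connection. If a site to which it makes a positive offer opens a facility, the city moves that connection there. Cities outside $\mathcal C^p$ have budget zero.

**AUGMENT** multiplies all opening costs by a factor $\delta\ge1$, runs SWITCH, and restores the costs. It then adds facilities greedily while this lowers the total cost. It never closes a facility.

**GREEDY** uses the same two events with a single run of the clock, and a site may open any number of facilities. City $j$ waits until it has $r_j$ connections and then has budget zero. Here $\alpha_j^p$ is the time of its $p$th connection.

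All our results hold for every order of simultaneous events. The lower bounds depend only on which facilities open, so they survive an optimal reassignment at the end.

### 2.2. Instances on a line

Fix $R\ge2$ and an even integer $b\ge8$. Put

$$
L=\lceil\log_2R\rceil,\qquad u=b^L,\qquad\gamma=\frac1{b-1},\qquad f=\Big(1+\frac8b\Big)u .
$$

The *hubs* are the $2^L$ points $\sum_{l=1}^L\sigma_lb^l$ with $\sigma_l\in\{0,1\}$. A hub $x$ has two *outposts*, $x-1$ and $x+1$. All hubs and outposts are sites of cost $f$. The cities are as follows.

- Each outpost has $u/2$ cities of *level* 0, with requirement 1.
- For $1\le l\le L$, each of the $2^{L-l+1}$ hubs divisible by $b^l$ has $b^{L-l}$ cities of *level* $l$, with requirement $\min\{2^l,R\}$.

Since $1+b+\dots+b^{l-1}<\gamma b^l$, a hub $x$ divisible by $b^l$ has three properties.

- **(P1)** Exactly $2^{l-1}$ hubs share the digits $\sigma_l,\dots,\sigma_L$ with $x$. Their $2^l$ outposts are within $\gamma b^l$ of $x$.
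- **(P2)** Every other hub is at distance at least $(1-\gamma)b^l$ from $x$.
- **(P3)** At least $2^l$ hubs are within $(1+\gamma)b^l$ of $x$.

**Lemma 2.1.** *Let $1\le l\le L$. Suppose that only cities of level at least $l$ have positive budgets, and that no budget exceeds $(1+\gamma)b^l$. Then every site is offered less than $f$.*

*Proof.* These cities lie at multiples of $b^l$, with fewer than $(1+\gamma)b^{L-l}$ at each. For every real $x$,

$$
\sum_{z\in\mathbb Z}(1+\gamma-|x-z|)^+\le1+4\gamma .
$$

Indeed, $\lfloor x\rfloor$ and $\lfloor x\rfloor+1$ together contribute $1+2\gamma$, the next integer on each side contributes at most $\gamma$, and the rest contribute nothing. The total offer is therefore at most $(1+\gamma)(1+4\gamma)u$, which is less than $f$ for $b\ge8$. ∎

**Lemma 2.2.** *PHASE, SWITCH, and GREEDY each open one facility at every hub and no other facility.*

*Proof.* Consider the first run of the clock up to time 3. Each city makes offers only within its own triple, consisting of a hub and its outposts. Let $W$ be the number of cities at the hub, so $0<W<\gamma u$.

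Before anything opens in the triple, the hub is offered $Wt+u(t-1)^+$. This reaches $f$ at time $t_0=(f+u)/(W+u)\in[2,3)$. At that time an outpost is offered

$$
\tfrac u2t_0+W(t_0-1)+\tfrac u2(t_0-2)=f-W<f .
$$

So the hub opens first, and all cities of the triple connect to it. From then until time 3, a site is offered nothing in PHASE, at most $u/2$ in SWITCH, and at most $3W$ in GREEDY. Nothing else opens in this period.

Now consider a phase $p$ with $2^{l-1}<p\le2^l$, where $l\ge1$. Only levels at least $l$ take part. By (P3), all these cities stop waiting by time $(1+\gamma)b^l$. By induction on $p$, none of their connections is longer than this. Lemma 2.1 shows that nothing opens.

In GREEDY, (P3) shows that level $l$ finishes by time $(1+\gamma)b^l$. Hence at any time after 3, Lemma 2.1 applies with $l$ the lowest unfinished level. ∎

**Theorem 2.3.** *Fix $R\ge2$. If PHASE, SWITCH, or GREEDY is a $(\lambda_f,\lambda_c)$-approximation for requirements at most $R$, with $\lambda_c$ finite, then $\lambda_f\ge\varphi(R)$. In particular, each has ratio at least $\varphi(R)$. This holds even on a line with equal opening costs.*

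*Proof.* Put $N=2^{L+1}u$. The facilities in Lemma 2.2 cost at least $N/2$, and the level-0 connections cost at least $N/2$. By (P1) and (P2), a city of level $l\ge1$ needs at least $\min\{2^l,R\}-2^{l-1}$ connections of length at least $(1-\gamma)b^l$. The total cost is thus at least

$$
N+(1-\gamma)N\sum_{l=1}^L\frac{\min\{2^l,R\}-2^{l-1}}{2^l}\ \ge\ (1-\gamma)\varphi(R)N .
$$

Opening one facility at every outpost costs $F=(1+8/b)N$. By (P1), this solution has connection cost

$$
C\le\sum_{l=1}^L2^{L-l+1}\,b^{L-l}\,2^l\,\gamma b^l=\gamma LN .
$$

Letting $b\to\infty$ proves the theorem. ∎

### 2.3. Cost scaling and greedy augmentation

The excess on the line is connection cost, which augmentation can remove. We now force an excess in facility cost.

Take integers $K\ge5$, $L\ge2$, and $b\ge24(K+L)$. Put

$$
u=b^L,\qquad \eta=\frac{2(K+L)}b\le\frac1{12},\qquad f=2(1+\eta)u,\qquad g=\frac{Ku}2>f .
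$$

Use the complete $K$-ary tree of height $L$, in which an edge between heights $l$ and $l+1$ has length $b^l$. Each node of height $l\le L-1$ has $b^{L-l}$ cities of *level* $l$, with requirement $K^l$. Every leaf is a site of cost $f$. There are two versions of the instance.

- In $T_{\rm all}$, every internal node is also a site, of cost $g$.
- In $T_{\rm low}$, the only other sites are the nodes of height 1, of cost $g$.

In both versions $R=K^{L-1}$ and $n_c\le2(Kb)^L$. A node of height $l\ge1$ is within $2b^{l-1}$ of its entire subtree. Hence opening one facility at each leaf gives a feasible solution with

$$
F=2(1+\eta)uK^L,\qquad C\le(2L/b)\,uK^L. \tag{2.1}
$$

Call a city of level $h\ge1$ *light* when its budget is at most $3b^{h-1}$. A light city makes offers only inside its own subtree. Therefore

$$
\text{the light cities together offer any one site at most }3Lu/b\le u/8. \tag{2.2}
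$$

*Stage* $l$ consists of the phases $p$ with $K^{l-1}<p\le K^l$, so stage 0 is phase 1. The cities taking part are those of level at least $l$. Put $a_l=K^l-(K-1)^l$. Then $a_0=0$, and $a_l\ge K^{l-1}$ for $l\ge1$.

**Lemma 2.4.** *Run PHASE or SWITCH on $T_{\rm all}$, and let $p$ be a phase of stage $l$. If $p\le a_l$, nothing opens in this phase. Otherwise one facility opens at each node of height $l+1$, and none opens elsewhere. In total, $a_L$ facilities open.*

*Proof.* We use induction on $p$ and also maintain the following invariant. Throughout phase $p$, all connections of a participating city of level $h$ have length at most $2b^{h-1}$, except that the bound is $b^l$ when $h=l$ and $p>a_l$.

When stage $l$ starts, each node of height $h$, for $1\le h\le l$, holds $K^{h-1}-a_{h-1}=(K-1)^{h-1}$ facilities. So a subtree of height $l$ holds

$$
\sum_{h=1}^lK^{l-h}(K-1)^{h-1}=a_l
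$$

facilities. The same identity with $l=L$ gives the final count.

Suppose $p\le a_l$. Each participating city, say of level $h$, has at least $p$ facilities in its own subtree and stops waiting by time $2b^{h-1}$. All these cities are light, so nothing opens by (2.2).

Suppose $p>a_l$, and first consider times $t\le\frac32b^l$. Cities above level $l$ are light. A city of level $l$ has budget at most $\frac32b^l$, so it reaches only its own subtree and its parent. At the start of the phase these nodes hold $a_l+(p-1-a_l)=p-1$ facilities. By the invariant, the city already uses all of them.

A site whose height is not $l+1$ is offered at most $\frac32u+\frac18u<f$, so it does not open a facility. The cities of level $l$ therefore wait for their parent. The parent is offered at most $u/8$ up to time $b^l$, and its $K$ children would offer $Ku/2=g$ at time $\frac32b^l$. It opens a facility between these times, and the cities at its children connect with length $b^l$.

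By time $\frac32b^l$, every subtree of height $l+1$ holds at least $p$ facilities. Each city of level $h>l$ thus stops waiting by time $2b^{h-1}$ and remains light. The budgets at level $l$ are now at most $b^l$, so nothing else opens. The invariant is preserved. ∎

**Theorem 2.5.** *For every $\delta\ge1$ and every integer $L\ge5$, AUGMENT has ratio at least $L/8$ on a tree instance with $R=L^{L-1}$ and $n_c\le2(49\delta L^2)^L$. Its ratio is therefore $\Omega(\log R/\log\log R)$, and for fixed $\delta$ it is $\Omega(\log n_c/\log\log n_c)$.*

*Proof.* Take $T_{\rm all}$ with $K=L$ and $b=\lceil48\delta L\rceil$, and divide its opening costs by $\delta$. AUGMENT then runs SWITCH on $T_{\rm all}$ itself. By Lemma 2.4, its facility cost is at least

$$
\frac{a_Lg}{\delta}\ \ge\ \Big(1-\frac1e\Big)\frac{LuK^L}{2\delta}\ \ge\ \frac{0.31\,LuK^L}{\delta}.
$$

By (2.1), the optimum is at most $(\frac{13}6+\frac1{24})uK^L/\delta$. The quotient exceeds $L/8$. ∎

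### 2.4. Dependence on the number of cities

**Theorem 2.6.** *On tree instances with at most $n_c$ cities, PHASE, SWITCH, and GREEDY have ratio at least $(1-o(1))\ln n_c/\ln\ln n_c$.*

*Proof.* Use $T_{\rm low}$. The argument for phase 1 in Lemma 2.4 applies unchanged, and one facility opens at each node of height 1. It also applies to GREEDY up to time $D_0=3/2$, since all cities above level 0 are light until then. We show that no further facility opens.

For $1\le l\le L-1$, put $D_l=2b^l+2b^{l-1}$. A subtree of height $l+1$ holds $K^l$ facilities, all within $D_l$ of each of its level-$l$ cities. Thus, during stage $l$:

- lower levels have budget zero;
- level $l$ has budgets at most $D_l$;
- higher levels are light.

The same holds for GREEDY at times in $(D_{l-1},D_l]$, because lower levels have finished and $D_l\le3b^l$.

Every site lies in the subtree of one node $v$ of height $l$. The cities at $v$ offer it at most $(2+2/b)u$. The cities at each sibling of $v$ offer at most $2u/b$, and other cities of level $l$ offer nothing. By (2.2), the total is at most $2u+(2K+3L)u/b<f$. So nothing opens.

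A city of level $l\ge1$ has only $K^{l-1}$ facilities in its subtree. All other facilities are at distance at least $2b^l$. The connection cost is therefore at least

$$
2(L-1)(1-1/K)\,uK^L .
$$

Take $K=\lceil\ln L\rceil$ and $b=48KL$, and let $L\to\infty$. By (2.1), the ratio is at least $(1-o(1))L$. Moreover, $\ln(2(Kb)^L)=(1+o(1))L\ln L$. Choosing the largest $L$ with $2(Kb)^L\le n_c$ gives the theorem. ∎

## 3. Upper bounds

### 3.1. High-level analysis

A *layered solution* is a sequence of maps $\pi_p:\mathcal C^p\to\mathcal F$, for $1\le p\le R$. Its costs are

$$
\hat F=\sum_p\ \sum_{i\in\pi_p(\mathcal C^p)}f_i,\qquad
\hat C=\sum_p\ \sum_{j\in\mathcal C^p}c_{\pi_p(j)j}.
$$

A site is paid for again in every layer that uses it. We prove the next two claims in sections 3.2 and 3.3.

**Claim 3.1.** *For every layered solution, SWITCH costs at most $\hat F+2\hat C$. For every $\lambda\ge3$, GREEDY costs at most $(1+1/\lambda)\hat F+\lambda\hat C$.*

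**Claim 3.2.** *Suppose that a feasible FTFA solution has costs $F$ and $C$.*

*(a) Some layered solution has $\hat F\le\varphi(R)F$ and $\hat C\le11C$.*

*(b) For every $B\ge4$, some layered solution has $\hat F\le(\log_Bn_c+3)F+B(F+C)$ and $\hat C\le5B(F+C)$.*

**Theorem 3.3.** *For requirements at most $R$, SWITCH is a $(\varphi(R),22)$-approximation, and GREEDY has ratio at most $\max\{\varphi(R)+11,33\}$. For at most $n_c$ cities, both have ratio at most $(1+o(1))\ln n_c/\ln\ln n_c$. In either class, the ratio of AUGMENT is at most $\delta$ times that of SWITCH.*

*Proof.* For the bounds in $R$, combine Claims 3.1 and 3.2(a), taking $\lambda=\max\{3,\varphi(R)/11\}$.

For large $n_c$, use Claim 3.2(b) with $B=\ln n_c/(\ln\ln n_c)^2$ and $\lambda=\sqrt{\ln\ln n_c}$. Then $\log_Bn_c=(1+o(1))\ln n_c/\ln\ln n_c$, and $\lambda B$ is of lower order.

Finally, scaling multiplies the optimum by at most $\delta$. Restoring the costs and augmenting do not increase the cost of the solution. ∎

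Since $\varphi(2^{42})=22$, Theorems 2.3 and 3.3 give the following.

**Corollary 3.4.** *For requirements at most $R$, the least $\lambda_f$ for which SWITCH is a $(\lambda_f,\lambda_c)$-approximation with some finite $\lambda_c$ is $\varphi(R)$. For $R\ge2^{42}$, its ratio is exactly $\varphi(R)$.*

For $R=1$, the lower bound $\lambda_f\ge1$ follows from one city located at the only site.

### 3.2. Analysis of one layer

This part follows the arguments of [6, 10]. We include it to make the proof independent of the guarantees stated in [10].

*Proof of Claim 3.1.* Each algorithm costs at most $\sum_{j,p}\alpha_j^p$. Indeed, a connection made at time $t$ costs at most $t$. At an opening event, the remainders $t-c_{ij}$ and the savings from moved connections are the offers, and they cover $f_i$.

A layered solution splits into stars, each consisting of a layer $p$, a site $i$, and the cities mapped to $i$ in that layer. It suffices to bound $\sum_j\alpha_j^p$ on each star. Write $\alpha_j=\alpha_j^p$ and $c_j=c_{ij}$.

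*SWITCH.* We prove $\sum\alpha_j\le f_i+2\sum c_j$. Cities with $\alpha_j\le c_j$ can be discarded. Number the others so that $\alpha_1\le\dots\le\alpha_q$.

Fix $h$ and a time $t$ just below $\alpha_h$ in phase $p$. City $h$ is waiting and $t>c_h$, so site $i$ has not opened a facility in this phase. Its offers total less than $f_i$.

A city $j\ge h$ offers at least $t-c_j$. A city $j<h$ is either waiting or has $p$ connections within its budget $v_j$. In the latter case, $h$ does not use one of those $p$ facilities, so $t\le v_j+c_j+c_h$. In both cases $j$ offers at least $t-2c_j-c_h$. Letting $t\uparrow\alpha_h$ gives

$$
q\alpha_h\le f_i+\sum_jc_j+\sum_{j<h}(c_j+c_h).
$$

Summing over $h$ yields $q\sum\alpha_h\le qf_i+(2q-1)\sum c_j$, as required.

*GREEDY.* Discard the cities with $\alpha_j\le\lambda c_j$, and number the others as before. At time $\alpha_1$, there are $p$ open facilities within distance $\alpha_1$ of city 1. Just before that time, all $q$ cities are waiting. Hence

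$$
\alpha_h\le\alpha_1+c_1+c_h\quad\text{for all }h,\qquad q\alpha_1\le f_i+\sum_jc_j. \tag{3.1}
$$

Since $c_1<\alpha_1/\lambda$, these inequalities give $\sum\alpha_h\le(1+1/\lambda)f_i+(2+1/\lambda)\sum c_j$. Finally, $2+1/\lambda\le\lambda$. ∎

*Remark 3.5.* This locates the error in [10]. Its Lemma 2.1 needs dual constraints with right side $f_i^p$, which is zero when the comparison solution reuses a facility. Its inequalities (2.5) and (3.2) establish the scaled constraints only with $f_i$ in place of $f_i^p$. Constraints of that kind give a comparison with layered solutions, which can be much more expensive than the FTFA optimum.

### 3.3. Constructing a layered solution

Let $O$ be the set of facilities of the given feasible solution. Facilities at the same site are distinct elements. Let $d_j^p$ be the distance from $j$ to the $p$th nearest element of $O$. Then

$$
\sum_p\sum_{j\in\mathcal C^p}d_j^p\le C .
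$$

**Lemma 3.6.** *Let $\rho_0>0$, $B\ge4$, and $\rho_s=\rho_0B^s$. There are partitions $P_0,P_1,\dots$ of $O$, each coarsening the previous one, with the following property. Whenever $d_j^p\le\rho_s$, some $S\in P_s$ has at least $p$ elements, all within distance $5\rho_s$ of $j$.*

*Proof.* Start with the partition $P_{-1}$ into singletons. We maintain that the parts of $P_s$ have diameter at most $4\rho_s$.

For each city $j$, let $N_j$ be the union of the parts of $P_{s-1}$ that meet the closed ball of radius $\rho_s$ about $j$. Its elements are within $\rho_s+4\rho_{s-1}\le2\rho_s$ of $j$, so its diameter is at most $4\rho_s$.

Scan the nonempty sets $N_j$ in order of nonincreasing size. Select a set if it is disjoint from all sets already selected. The selected sets and the untouched parts of $P_{s-1}$ form $P_s$.

Suppose $d_j^p\le\rho_s$, so that $|N_j|\ge p$. Some selected set $S$, possibly $N_j$ itself, is at least as large as $N_j$ and shares a part of $P_{s-1}$ with it. That part meets the ball about $j$. Hence all of $S$ is within $\rho_s+4\rho_s$ of $j$. ∎

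The parts of all the $P_s$ form a *laminar* family: any two are disjoint or nested. The next lemma explains why $\varphi$ appears.

**Lemma 3.7.** *Consider a laminar family on a set of $x\ge1$ elements. Let $\nu_p$ be the largest number of pairwise disjoint members of size at least $p$. Then*

$$
\sum_{p=1}^R\nu_p\le x\,\varphi(\min\{x,R\}).
$$

*Proof.* Extend $\varphi$ to $[1,\infty)$ by linear interpolation. It is increasing and concave, and $\varphi(2y)=\varphi(y)+\frac12$.

Adding members cannot decrease $\nu_p$. We may therefore assume that the family is a binary tree whose root is the whole set and whose leaves are singletons. We use induction on $x$, the case $x=1$ being clear.

Let the children of the root have sizes $x_1\ge x_2$. The number $\nu_p$ is the sum of the corresponding numbers for the two subtrees, plus one if $x_1<p\le x$. If $R\le x_1$, the claim follows by induction. Otherwise it suffices to prove

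$$
x_1\varphi(x_1)+x_2\varphi(x_2)+q-x_1\le x\varphi(q) \tag{3.2}
$$

for $q=\min\{x,R\}\in[x_1,x]$. The left side is linear in $q$, the right side is concave, and (3.2) holds at $q=x_1$. So we need only check $q=x$.

If $x\ge4x_2$, then $\varphi(x_2)+1\le\varphi(x)$, and (3.2) follows. Otherwise $\varphi(x_1)-\varphi(x_2)\le1$, and concavity gives

$$
\begin{aligned}
x_1\varphi(x_1)+x_2\varphi(x_2)
&=\frac x2\big(\varphi(x_1)+\varphi(x_2)\big)+\frac{x_1-x_2}2\big(\varphi(x_1)-\varphi(x_2)\big)\\
&\le x\varphi(x/2)+\frac{x_1-x_2}2\\
&=x\varphi(x)-x_2 .
\end{aligned}
$$

This is (3.2) at $q=x$. ∎

*Proof of Claim 3.2.* In each nonempty $S\subseteq O$, fix a cheapest facility. Call its site the *leader* of $S$, and write $f(S)$ for its cost.

**(a)** Choose $\varepsilon>0$ so that $5\varepsilon$ is smaller than every positive $c_{ij}$. Apply Lemma 3.6 with $B=4$ and the standard random shift $\rho_0=\varepsilon4^{-\theta}$, where $\theta$ is uniform in $[0,1)$. Let $M_p$ consist of the inclusion-minimal members of the laminar family among those of size at least $p$. These sets are pairwise disjoint.

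For $j\in\mathcal C^p$, take the least $s\ge0$ with $\rho_s\ge d_j^p$. The set supplied by Lemma 3.6 contains a member of $M_p$. Let $\pi_p(j)$ be the leader of that member, so $c_{\pi_p(j)j}\le5\rho_s$.

If $d_j^p=0$, this distance is at most $5\varepsilon$ and hence zero. Otherwise $\log_4(\rho_s/d_j^p)$ is uniform in $[0,1)$, so $\mathbb E[\rho_s]=3d_j^p/\ln4$. Some choice of $\theta$ therefore gives $\hat C\le(15/\ln4)C\le11C$.

For the facility cost, let $O_\tau$ be the set of facilities in $O$ that cost more than $\tau$. Apply Lemma 3.7 to the members of the family contained in $O_\tau$. For every $\theta$,

$$
\hat F\le\sum_{p=1}^R\sum_{S\in M_p}f(S)
=\int_0^\infty\sum_{p=1}^R\big|\{S\in M_p:S\subseteq O_\tau\}\big|\,d\tau
\le\varphi(R)\int_0^\infty|O_\tau|\,d\tau=\varphi(R)F .
$$

**(b)** Let $g_p$ be the $p$th largest opening cost in $O$. For $j\in\mathcal C^p$, put $\tilde d_j^p=\max\{d_j^p,g_p/n_c\}$. These numbers are positive and sum to at most $F+C$. Apply Lemma 3.6 with $\rho_0$ equal to their minimum.

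For each pair $(j,p)$, take the least $s$ with $\rho_s\ge\tilde d_j^p$. Let $S\in P_s$ be the set supplied by the lemma, and let $\pi_p(j)$ be its leader. Since $\rho_s\le B\tilde d_j^p$, we have $\hat C\le5B(F+C)$. Since $|S|\ge p$, we also have $f(S)\le g_p\le n_c\rho_s$.

The pairs with $f(S)\le\rho_s$ contribute at most $B(F+C)$ to $\hat F$. Every other chosen set $S\in P_s$ is used in at most $|S|$ layers, and we pay for it by charging $f(S)$ to each of its elements.

A facility of cost $f$ is charged at most once for each $s$. It is charged only when $\rho_s<f$, and the charge is at most $\min\{f,n_c\rho_s\}$. At most $\log_Bn_c+1$ scales lie in $(f/n_c,f)$. The charges at smaller scales form a geometric series with sum at most $4f/3$. The total charge is thus at most $(\log_Bn_c+3)F$. ∎

## 4. The FTKFA problem

*Fault tolerant $k$-facility allocation* (FTKFA) adds the constraint $\sum_iy_i\le k$. The procedure in section 4 of [10] adds a surcharge $z\ge0$ to every opening cost and runs SWITCH. If the run at $z=0$ opens too many facilities, bisection finds surcharges $z_1,z_2$ whose runs open $k_1\le k\le k_2$ facilities and which satisfy

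$$
|z_1-z_2|\le\frac{Rf_{\min}+n_cc_{\min}}{kn_f}. \tag{4.1}
$$

Here $f_{\min}$ and $c_{\min}$ are the smallest opening and connection costs. The two solutions are then combined by rounding. We use only one property of this step: if one of them has exactly $k$ facilities, the facilities of such a solution are returned. The result below also holds if the search stops at any run that opens exactly $k$.

### 4.1. The instance

Let $m\ge2$, $w=5m$, $\Delta=5w$, and $k=2m+1$. The metric is a tree whose center is not a site. It has $m+1$ *groups* of sites.

- There are $m$ hubs, each joined to the center by an edge of length $\Delta$ and to two outposts by unit edges. Each hub has one city of requirement 2. Each outpost has $w$ cities of requirement 1.
- There is a *pair* of sites joined by an edge of length 3, one of which is joined to the center by an edge of length $\Delta$. Each has $w$ cities of requirement 1.

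Every site costs 1. Different groups are at least $2\Delta$ apart, the diameter is at most $3\Delta$, and $n_c\le4mw$.

### 4.2. Approximation factor

**Lemma 4.1.** *Run SWITCH with the common opening cost $f=1+z$.*

1. *If $f<3w$, more than $k$ facilities open.*
2. *If $3w\le f\le3m\Delta$, no facility opens at an outpost. In this range, at least $k$ facilities open when $f<2\Delta$, and at most $k$ open when $f>3w$.*
3. *If $f>3m\Delta$, fewer than $k$ facilities open.*

*Proof.* First suppose $f\le3m\Delta$. Every group has a site with $w$ cities, so it opens a facility by time $f/w\le3\Delta/5$. Phase 1 ends before time $2\Delta$, and the groups do not interact in it.

The pair opens two facilities in phase 1 if $f<3w$, and one or two if $f=3w$. If $f>3w$, its first facility opens after time 3 and serves both sites. The other site is then offered only $3w$, so exactly one facility opens.

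If $f<3w$, a hub city connects by time $f<2\Delta$ in each phase, because its own offer can pay for its hub. Its group therefore holds at least two facilities. This gives at least $2m+2$ in total and proves part 1.

Now let $3w\le f\le3m\Delta$. In phase 1, a hub is paid for at time $(f+2w)/(2w+1)\ge2$, when each of its outposts is offered $f-1$. Afterwards an outpost is offered only $w$. So just the hub opens.

In phase 2, each hub city connects by time $\min\{f,2\Delta\}$. It offers nothing outside its group and less than $f$ to an outpost. At most one more facility opens in the group, necessarily at the hub, and this does happen if $f<2\Delta$. Counting proves part 2.

Finally, let $f>3m\Delta$. In phase 1, no budget exceeds the city's distance to the nearest open facility. Once a site of a group is open, any other site of that group is offered at most $3n_c<f$. So phase 1 opens at most $m+1$ facilities.

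In phase 2, whenever at least two facilities are open, each of the $m$ participating cities has budget at most $3\Delta$, and nothing more opens. The total is at most $\max\{m+1,2\}<k$. ∎

**Theorem 4.2.** *For every odd $k\ge5$, the FTKFA procedure of [10] has ratio at least $(k-1)/4$, even on a tree with unit opening costs and $R=2$.*

*Proof.* The run at $z=0$ opens more than $k$ facilities. The right side of (4.1) is $2/(kn_f)<1$.

If $k_2>k$, Lemma 4.1 gives $1+z_2\le3w$. Then $1+z_1<3w+1<2\Delta$, so $k_1\ge k$. Thus one of the two runs opens exactly $k$ facilities, and the procedure returns the facilities of such a run. By Lemma 4.1, none of them is at an outpost. The connection cost is at least $2mw$.

Opening all outposts and one site of the pair uses $k$ facilities and costs $k+2m+3w\le4w$. The ratio is at least $m/2=(k-1)/4$. ∎

## 5. Discussion

### 5.1. Upper bounds for PHASE

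We have proved only lower bounds for PHASE as stated in [10]. The obstacle is that an earlier connection of a city can be longer than its current value $\alpha_j^p$, so our proof of the first inequality in (3.1) does not apply.

The obstacle disappears if every city is reconnected to its nearest open facilities before each phase. If city 1 then connects to an older facility, all its $p$ connections have length at most $\alpha_1$. If it connects to a facility opened in the current phase, every waiting city may use that facility. In either case (3.1) holds, so this variant satisfies the same upper bounds as GREEDY.

### 5.2. Remaining gaps

For AUGMENT with fixed $\delta$, our bounds agree up to a constant factor in terms of $n_c$, but differ by a factor of $\log\log R$ in terms of $R$. For SWITCH, the facility factor is exact for every $R$, while the single-factor ratio is determined exactly only for $R\ge2^{42}$. This threshold comes from the constant 11 in Claim 3.2(a), and any improvement of that constant would lower it.
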